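\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\kn}[2]{#1^{\underline{#2}}}
\newcommand{\pra}[1]{{\rm Pr}\left\{#1\right\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\val}{{\rm val}}

\begin{document}

\title{Network homophily via cumulants of all orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the random coloring model, the homophily of a network is judged by comparing the numbers of edges inside its classes with those of a random partition having the same class sizes. Apollonio, Franciosa and Santoni computed the covariance matrix $\Sigma$ of these numbers and used it to bound the significance of a linear score by Cantelli's inequality. We show that $\Sigma$ controls the cumulants of all orders. For every graph with at least four vertices, every list of class sizes and every linear score with weights $w$, the cumulant of order $k\geq3$ has absolute value at most $k!\,(CB_k)^{k-2}\,w'\Sigma w$. Here $C$ is an absolute constant, and $B_k$ is an explicit scale read from the degrees and the class sizes, or from the spectrum. When the standard deviation of the score is large compared with this scale, we obtain the significance itself up to a factor $1+o(1)$, in explicit ranges of the $z$-score. It is first a normal tail, in a range whose exponent is best possible, and then a normal tail corrected by the Cram\'er series. For the homophily ratio of a regular graph of bounded degree with $n$ vertices and two equal classes, for instance, the second range contains every $z=o(\sqrt n)$.
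\end{abstract}

\section{Introduction}\label{sec:intro}
In many networks, vertices that share an attribute are adjacent more often than chance would suggest \cite{mcp}. The \emph{random coloring model} \cite{afs0} gives a meaning to ``chance''. The graph $G$, with $n$ vertices and $m$ edges, is kept fixed, and its vertices are split uniformly at random into classes of the observed sizes $c_1,\ldots,c_s$. If $M_i$ is the number of edges inside class $i$, a \emph{linear homophily score} is a statistic $\Theta=\sum_iw_iM_i$. The homophily ratio, the average internal degree and, up to a shift, the mean of the $z$-scores of the classes are of this form. The significance of an observed value is the probability that $\Theta$ is at least as large.

The main theorem of Apollonio, Franciosa and Santoni \cite{afs} says that
\begin{equation}\label{eq:afs}
{\rm cov}(M_i,M_j)=\gamma(G)\,c_i(c_i-1)\,c_j(c_j-1)\qquad(i\neq j),
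\end{equation}
where $\gamma(G)$ depends only on the degrees. This completes the covariance matrix $\Sigma$ of $M=(M_1,\ldots,M_s)'$ and gives the variance $\sigma^2=w'\Sigma w$ of every linear score. By Cantelli's inequality, a score lying $z$ standard deviations above its mean then has significance at most $1/(1+z^2)$. As noted in \cite{afs}, this comes with no control of the error, and approximating the significance is NP-hard in general.

To see what is at stake, suppose that $z=10$. Cantelli's bound is about $10^{-2}$, while the normal tail is about $10^{-23}$. The higher cumulants $\kappa_k(\Theta)$ decide where the truth lies, and to reach a given $z$ one needs them up to an order of about $z^2$. The aim of this paper is to extend the second-order analysis of \cite{afs} to all orders. Formula \eqref{eq:afs} itself extends easily to joint cumulants of distinct classes (Theorem \ref{thm:exact}). The cumulants of a score involve repeated classes as well, and they depend on much more than the degrees. Our main result (Theorem \ref{thm:main}) is that $\Sigma$ controls them nevertheless. Let $n\geq4$ and $\max_i|w_i|=1$, let $\Delta$ be the maximum degree, and put $\omega=\max_i|w_i|c_i$. Then, with an absolute constant $C$,
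$$
|\kappa_k(\Theta)|\leq k!\,(CB_k)^{k-2}\,w'\Sigma w,\qquad
B_k=\min\Big\{\Delta,\ \omega,\ k+\frac{\Delta\omega}{n},\ k\lambda+\sqrt{\lambda\tau}\Big\},
$$
for every $k\geq3$. The numbers $\lambda$ and $\tau$ are a spectral and a Euclidean size of the centered score, defined in \eqref{eq:lambda}. There is no assumption on the graph, on the number of classes or on their sizes. The inequality has two consequences:
\begin{itemize}
\item[--] the significance is $1+o(1)$ times the normal tail for $0\leq z=o(\Lambda^{1/3})$, provided that $\Lambda$, the larger of $\sigma/(1+\Delta\omega/n)$ and $\sigma^2/(\lambda\tau)$, tends to infinity (Theorem \ref{thm:normal}); the exponent $1/3$ cannot be increased;
\item[--] if $\Lambda_0=\sigma/\min\{\Delta,\omega\}$ tends to infinity, the Cram\'er series gives the significance up to a factor $1+o(1)$ for $0\leq z=o(\Lambda_0)$; for $z\leq\Lambda_0^{1-\delta}$ with $\delta>0$ fixed, a bounded number of terms suffices, and they can be computed in polynomial time (Theorem \ref{thm:cramer}).
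\end{itemize}

Much is known about the bulk of the distribution. Apollonio \cite{apo} characterizes the law of large numbers when all classes have linear size. Zhu and Chen \cite{zc} prove central limit theorems for two classes, and Athreya et al.\ \cite{ath} characterize asymptotic normality when two colors are assigned independently. A linear score is also a double-indexed permutation statistic. For these, Barbour and Chen \cite{bc} give Berry--Esseen bounds, whose error is additive. Zou, Xu, Ding and Han \cite{zou} give inequalities of Hanson--Wright type, which lose a constant factor in the exponent. Closest to our Theorem \ref{thm:normal} is the Cram\'er-type moderate deviation theorem that Liu, Shao and Xu \cite{lsx} prove by exchangeable pairs; see also \cite{fk} for single-indexed statistics and for independent variables. We claim no priority for the normal range on instances where every transposition changes the score only slightly. Theorem \ref{thm:normal} does not need that property, and Theorem \ref{thm:cramer} goes beyond the normal range.

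As for cumulants, dependency graphs \cite{fmn} give $|\kappa_k|\leq k!\,(C\Delta)^{k-2}m\Delta$ when the colors are independent. Weighted dependency graphs \cite{feray} apply to random permutations, with constants that depend on $k$. For prescribed class sizes, Barvinok and Sober\'on \cite{bs} prove that $\E e^{t\Theta}$ has no zeros in a disk of radius of order $1/\Delta$, which again yields the bound with $m\Delta$. Their theorem could be combined with the estimates of \cite{zou} to replace $m\Delta$ by a variance proxy, still at the scale $\Delta$. Theorem \ref{thm:main} has the exact variance, which is smaller than $m\Delta$ by a factor of order $s\Delta$ for sparse regular graphs with equal classes. Its scale can also be far smaller than $\Delta$, and smaller than any zero-free disk of $\E e^{t\Theta}$ could provide (Section \ref{subs:scales}). We know of no earlier bound of this kind. The tools that we borrow are credited where they are used.

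Section \ref{sec:model} fixes the notation and splits a score into a linear and a quadratic part. Section \ref{sec:cumulants} contains the results on cumulants, and Section \ref{sec:measuring} turns them into estimates of significance. Section \ref{sec:examples} tests their range and sharpness on examples, and Section \ref{sec:concl} concludes.

\section{Homophily in the random coloring model}\label{sec:model}
We write $[n]=\{1,\ldots,n\}$ and $\kn{n}{r}=n(n-1)\cdots(n-r+1)$. For a vector or a matrix, $\|\cdot\|_\infty$ is the largest absolute value of an entry and $\|\cdot\|_2$ is the square root of the sum of the squared entries. The operator norm is $\|\cdot\|$, and a prime on a vector denotes transposition. The cumulants of $X$ are defined by the formal identity $\log\E e^{tX}=\sum_k\kappa_k(X)t^k/k!$, and $\tail$ is the upper tail of the standard normal law. Constants in $O(\cdot)$ and $\asymp$ are absolute unless a subscript says otherwise.

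Throughout, $G$ is a simple graph on $[n]$, $n\geq4$, with adjacency matrix $A$ and degrees $d_v\leq\Delta$. The \emph{profile} $(c_1,\ldots,c_s)$ is any list of positive integers with sum $n$. The weights are real numbers of either sign, and we put
$$
\max_i|w_i|=1,\qquad \omega=\max_i|w_i|c_i,\qquad \Theta=w'M,\qquad\sigma^2=w'\Sigma w .
$$
The first condition is only a normalization.

\subsection{Linear scores as permutation statistics}
Take $n$ \emph{slots}, of which $c_i$ have color $i$, and let $\pi$ be a uniformly random bijection from the vertices to the slots. This produces the random coloring. Put $W_{bb'}=w_i$ if $b\neq b'$ are slots of the same color $i$, and $W_{bb'}=0$ otherwise. Then $\Theta=\sum_{v<v'}A_{vv'}W_{\pi(v)\pi(v')}$.

We use the standard decomposition of such statistics (see \cite{bc}). Let $N$ be a symmetric matrix with zero diagonal, row sums $r_b$ and mean row sum $\bar r$. Define $N^\circ$ by $N^\circ_{bb}=0$ and
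\begin{equation}\label{eq:center}
N_{bb'}=\frac{\bar r}{n-1}+\frac{(r_b-\bar r)+(r_{b'}-\bar r)}{n-2}+N^\circ_{bb'}\qquad(b\neq b').
\end{equation}
The rows of $N^\circ$ add up to zero, and
\begin{equation}\label{eq:close}
\|N-N^\circ\|_\infty\leq\Big(\frac2{n-2}+\frac{n}{(n-1)(n-2)}\Big)\max_b|r_b|\leq\frac7n\max_b|r_b| .
\end{equation}
The three terms of \eqref{eq:center} lie in mutually orthogonal subspaces. These are pairwise non-isomorphic, absolutely irreducible representations of the symmetric group, of dimensions $1$, $n-1$ and $n(n-3)/2$. Now let $r_b$ be the row sums of $W$, and put $a_v=d_v-2m/n$ and $u_b=(r_b-\bar r)/(n-2)$. Orthogonality and Schur's relations give
\begin{align}
X:=\Theta-\E\Theta&=\sum_va_vu_{\pi(v)}+\sum_{v<v'}A^\circ_{vv'}W^\circ_{\pi(v)\pi(v')},\label{eq:X}\\
\sigma^2&=\frac{\|a\|_2^2\,\|u\|_2^2}{n-1}+\frac{\|A^\circ\|_2^2\,\|W^\circ\|_2^2}{2n(n-3)}.\label{eq:var}
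\end{align}
The two parameters announced in the introduction are
\begin{equation}\label{eq:lambda}
\lambda=\max\big\{\|a\|_\infty\|u\|_\infty,\ \|A^\circ\|\,\|W^\circ\|_\infty\big\},\qquad
\tau=\max\big\{\|a\|_2\|u\|_\infty,\ \|A^\circ\|_2\|W^\circ\|_\infty\big\}.
\end{equation}
Clearly $\tau\leq\sqrt n\,\lambda$, and $\sigma\leq2\tau$ by \eqref{eq:var}.

\section{Cumulant structure of subgraph densities}\label{sec:cumulants}
We begin with the part of the structure that has a closed form. Let $\nu_j(G)$ be the number of matchings of $G$ with $j$ edges, and define $\gamma_k(G)$ for $2k\leq n$ by
$$
\log\sum_{0\leq j\leq n/2}\frac{\nu_j(G)}{\kn{n}{2j}}\,t^j=\sum_{k\geq1}\gamma_k(G)\frac{t^k}{k!}.
$$

\begin{theorem}\label{thm:exact}
If $2k\leq n$ and $i_1,\ldots,i_k$ are distinct colors, then the joint cumulant of $M_{i_1},\ldots,M_{i_k}$ equals $\gamma_k(G)\,\kn{c_{i_1}}{2}\cdots\kn{c_{i_k}}{2}$.
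\end{theorem}
\begin{proof}
Both sides vanish if one of the classes is a singleton, so assume that none is. Edges lying inside different classes are disjoint. There are $j!\,\nu_j(G)$ sequences of $j$ disjoint edges, and each receives $j$ prescribed distinct colors with probability $\prod_i\kn{c_i}{2}/\kn{n}{2j}$, the product being over those colors. Hence any $j$ distinct variables among the $M_i/\kn{c_i}{2}$ have mixed moment $j!\,\nu_j(G)/\kn{n}{2j}$. The moment--cumulant formula gives the claim.
\end{proof}

The case $k=2$ is \eqref{eq:afs}, and the counting is that of \cite{afs}. At every order, then, the sign of these cumulants is a graph invariant. Once colors are repeated, counts of arbitrary subgraphs with up to $k$ edges appear, with heavy cancellation. The next theorem says how much survives the cancellation.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every graph with $n\geq4$ vertices, every profile, every $w$ with $\max_i|w_i|=1$ and every $k\geq3$,
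\begin{equation}\label{eq:main}
|\kappa_k(\Theta)|\leq k!\,(CB_k)^{k-2}\,w'\Sigma w,\qquad
B_k=\min\Big\{\Delta,\ \omega,\ k+\frac{\Delta\omega}{n},\ k\lambda+\sqrt{\lambda\tau}\Big\}.
\end{equation}
For $k\leq5$ the summand $\sqrt{\lambda\tau}$ may be omitted.
\end{theorem}

The proof takes up the rest of the section. We first replace $\E e^{tX}$ by a generating function whose logarithm is a sum over connected objects. We then estimate that logarithm in two ways, by absolute values and by operator norms.

\subsection{An auxiliary generating function}
A \emph{cell} is a pair $x=(v,b)$. Its \emph{row} is the vertex $v$ and its \emph{column} is the slot $b$. Let $Y_x$ be the indicator of $\pi(v)=b$, and for $x'=(v',b')$ put
$$
\ell_x=a_vu_b,\qquad q_{xx'}=A^\circ_{vv'}W^\circ_{bb'},\qquad
U=\max\Big\{\frac1n\sum_x\ell_x^2,\ \frac1{n^2}\sum_{x,x'}q_{xx'}^2\Big\}.
$$
By \eqref{eq:X} and \eqref{eq:var}, $X=\sum_x\ell_xY_x+\sum_{\{x,x'\}}q_{xx'}Y_xY_{x'}$ and $U\leq2\sigma^2$. Both $\ell_x$ and $q_{xx'}$ add up to zero as $x$ runs through a row or a column. Also, $q_{xx'}=0$ if $x$ and $x'$ share a row or a column.

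A \emph{factor} is either a cell $x$, called a \emph{mark}, with value $\ell_x$, or a pair $\{x,x'\}$, called an \emph{edge}, with value $q_{xx'}$. For a finite multiset $H$ of factors, let $|H|$ be its size, $S(H)$ the set of cells involved, $\val(H)$ the product of the values, and $H!$ the product of the factorials of the multiplicities. Call a set of cells \emph{free} if its rows are distinct and its columns are distinct. For a set $S$ of $r$ cells, $\E\prod_{x\in S}Y_x$ is $1/\kn{n}{r}$ if $S$ is free and $0$ otherwise. Define the formal series
\begin{equation}\label{eq:P}
P(y,t)=\sum_{H:\ S(H)\text{ free}}\Big(\frac yn\Big)^{|S(H)|}t^{|H|}\,\frac{\val(H)}{H!},\qquad \log P(y,t)=\sum_{j\geq1}g_j(y)t^j .
\end{equation}
The $g_j$ are polynomials with $g_j(0)=0$. Expanding the exponential shows that $\E e^{tX}$ is obtained from $P$ by replacing each power $y^r$ by $n^r/\kn{n}{r}$.

To carry estimates through this replacement we use two classical facts.
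\begin{itemize}
\item[--] \emph{Szeg\H{o}'s composition theorem} (see \cite{bar}). If $\sum_{r=0}^n\binom nr\alpha_ry^r$ has no zeros in $|y|\leq R_1$ and $\sum_{r=0}^n\binom nr\beta_ry^r$ has none in $|y|\leq R_2$, then $\sum_{r=0}^n\binom nr\alpha_r\beta_ry^r$ has none in $|y|\leq R_1R_2$.
\item[--] \emph{Carath\'eodory's inequality.} If $F$ is analytic on $|t|\leq R$ with $F(0)=1$ and $0<|F|\leq e^T$, then the coefficient of $t^j$ in $\log F$ has modulus at most $2TR^{-j}$.
\end{itemize}
The idea of composing with a truncated exponential is taken from Barvinok's treatment of permanents \cite{bar}.

\begin{lemma}\label{lem:transfer}
Let $B,K>0$, and suppose that
\begin{equation}\label{eq:hyp}
U\leq nB^2\qquad\text{and}\qquad|g_j(y)|\leq K^jUB^{j-2}\quad\text{for }1\leq j\leq k,\ |y|\leq100 .
\end{equation}
Then $|\kappa_k(X)|\leq2\,k!\,(2K)^kUB^{k-2}$.
\end{lemma}
\begin{proof}
Put $R=1/(2KB)$ and $T=U/B^2\leq n$, and let $|t|\leq R$. Consider
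$$\widetilde P(y,t)=\exp\sum_{j\leq k}g_j(y)t^j=\sum_{r\geq0}p_r(t)y^r .$$
For $|y|\leq100$ the exponent has modulus at most $T$. We have $p_0=1$, and Cauchy's estimate gives $|p_r(t)|\leq(e^T-1)100^{-r}$ for $r\geq1$. For $|y|\leq5$, the terms with $r>n$ therefore add up to less than $e^T20^{-n}<e^{-T}\leq|\widetilde P(y,t)|$ in modulus. So $\sum_{r\leq n}p_r(t)y^r$ has no zeros in $|y|\leq5$.

The polynomial $\sum_{r\leq n}\binom nr(n^r/\kn{n}{r})y^r=\sum_{r\leq n}(ny)^r/r!$ has no zeros in $|y|\leq1/5$. Indeed, it differs there from $e^{ny}$ by at most $e^{n/5}(e/5)^{n+1}<e^{-n/5}$. By Szeg\H{o}'s theorem at $y=1$, the function
$$F(t)=\sum_{r\leq n}\frac{n^r}{\kn{n}{r}}\,p_r(t)$$
does not vanish. Since $n^r/\kn{n}{r}\leq r^r/r!\leq e^r$, we also have $|F(t)|\leq1+(e^T-1)\sum_{r\geq1}(e/100)^r\leq e^T$. Finally, $\widetilde P$ and $P$ agree up to order $t^k$, and hence so do $F(t)$ and $\E e^{tX}$. Carath\'eodory's inequality gives $|\kappa_k(X)|/k!\leq2TR^{-k}$.
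\end{proof}

\subsection{The estimate by absolute values}
The variance enters here through the centering of $\ell$ and $q$. It removes all connected objects except those containing a cycle or two marks, and these can be bounded by the Cauchy--Schwarz inequality.

\begin{lemma}\label{lem:abs}
Let $B>0$. Suppose that, for every cell $x$ and every set $S$ of at most $2k$ cells in distinct rows,
\begin{equation}\label{eq:local}
|\ell_x|\leq B,\qquad\frac1n\sum_{x'}|q_{xx'}|\leq B,\qquad\sum_{x'\in S}|q_{xx'}|\leq B .
\end{equation}
Then \eqref{eq:hyp} holds with an absolute constant $K$.
\end{lemma}
\begin{proof}
After dividing $\ell$ and $q$ by $B$ we may assume $B=1$. Then $|q_{xx'}|\leq1$, and $U\leq n$ follows from \eqref{eq:local}.

For a partition $\chi$, let $\mu(\chi)$ be the product of $(-1)^{i-1}(i-1)!$ over its blocks, where $i$ is the size of the block. For any set $S$ of cells, sum $\mu(\chi)$ over the partitions of $S$ in which every block lies in one column. The result is $1$ if the columns of $S$ are distinct and $0$ otherwise. Call $(H,\chi)$ a \emph{configuration} if $S(H)$ has distinct rows and $\chi$ is such a partition of $S(H)$. Then $P$ is the sum over all configurations of
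\begin{equation}\label{eq:term}
(y/n)^{|S(H)|}\,t^{|H|}\,\mu(\chi)\,\val(H)/H! .
\end{equation}
A configuration is \emph{connected} if its edges and blocks together connect $S(H)$. A general configuration is the same thing as a set of connected ones on disjoint sets of rows, and \eqref{eq:term} is multiplicative. For a nonempty set $I$ of rows, let $\phi(I)$ be the sum of \eqref{eq:term} over the connected configurations with row set $I$ and $|H|\leq k$. Up to order $t^k$, the series $P$ then agrees with the polynomial
$$\Xi(y,t)=\sum_{\{I_1,\ldots,I_p\}\text{ pairwise disjoint}}\phi(I_1)\cdots\phi(I_p).$$

A configuration is specified by its \emph{shape}, namely the projection of $(H,\chi)$ to the rows, together with an unrestricted choice of a column for each block. A shape contributes zero if it has an edge inside a block. It also contributes zero if some block is a single cell lying in just one factor, counted with multiplicity: sum over the column of that cell. Discard these shapes and call the remaining configurations \emph{reduced}. In a reduced configuration every edge joins two different blocks, and every block meets at least two factors.

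Let $N_r$ be the sum of $n^{-r}|\mu(\chi)\val(H)|/H!$ over the reduced connected configurations with $r$ cells and $|H|\leq k$. Let $N_r(v)$ be the part of this sum in which row $v$ occurs. We claim that
\begin{equation}\label{eq:Nr}
N_r(v)\leq(2e^3)^r,\qquad N_r\leq(2e^3)^r\,U .
\end{equation}
We may assume $r\leq2k$. Since $(i-1)!\leq i^{i-2}$, Cayley's formula shows that $|\mu(\chi)|$ is at most the number of forests whose components are the blocks of $\chi$. So we sum over such forests instead of over $\chi$, and we call their edges \emph{links}. In each term we select a \emph{skeleton}, consisting of all the links and some factors of $H$. Let $H_1$ be the multiset of the other factors. Then $H!\geq H_1!$, and for a given cell set $S$ the hypotheses give
$$\sum_{H_1}\frac{|\val(H_1)|}{H_1!}\leq\exp\Big(\sum_{x\in S}|\ell_x|+\sum_{\{x,x'\}\subseteq S}|q_{xx'}|\Big)\leq e^{2r}.$$
It remains to sum over skeletons. To do so we number the cells, divide by the number of numberings, and let each cell run freely with weight $1/n$. An edge is then represented by the matrix $(|q_{xx'}|/n)$, and a link by the matrix whose entry is $1/n$ if $x$ and $x'$ share a column and $0$ otherwise. Both matrices are symmetric and nonnegative with row sums at most $1$, so both have operator norm at most $1$.

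For $N_r(v)$, take as skeleton a spanning tree that extends the forest, and give the number $1$ to the cell in row $v$. There are at most $(2r)^{r-1}$ numbered trees made of links and edges. Summing out the leaves one at a time shows that each contributes at most $1$. Hence $N_r(v)\leq e^{2r}(2r)^{r-1}/(r-1)!\leq(2e^3)^r$.

For $N_r$ we enlarge this tree. If $H$ has a further edge, possibly a second copy of a tree edge, we add it. As it joins different blocks, the cycle that it closes contains at least two edges of $H$. If there is no further edge, contracting the blocks turns the edges of $H$ into a tree. Every leaf of that tree carries a mark, and if there is only one block, it carries at least two. In this case we add two marks. In all there are at most $2^{r-1}r^{r-2}\cdot2r^2=(2r)^r$ numbered skeletons.

Sum out the cells that lie off the cycle, or off the path between the two marks. In the first case we are left with the trace of a product of the matrices above, two of which are $(|q_{xx'}|/n)$. It is at most $n^{-2}\sum q_{xx'}^2\leq U$. In the second case we are left with $n^{-1}|\ell|'Q|\ell|$, where $\|Q\|\leq1$, and this is also at most $U$. Thus $N_r\leq e^{2r}(2r)^rU/r!$, which proves \eqref{eq:Nr}.

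Put $t_0=(400e^4)^{-2}$, and let $|y|\leq100$ and $|t|\leq t_0$. A configuration with $r$ cells has $|H|\geq r/2$, so \eqref{eq:Nr} yields
$$\sum_{I\ni v}|\phi(I)|e^{|I|}\leq\sum_{r\geq1}2^{-r}=1\quad\text{for every }v,\qquad\sum_I|\phi(I)|\leq U .$$
By the theorem of Koteck\'y and Preiss \cite{kp}, the first inequality implies $\Xi\neq0$. The second gives $|\Xi|\leq e^U$. Carath\'eodory's inequality in the variable $t$ now gives $|g_j(y)|\leq2Ut_0^{-j}$ for $j\leq k$.
\end{proof}

\subsection{The estimate by operator norms}
Let $J$ be a multigraph whose vertices may carry marks. Its edges and marks are again called factors. Define
$$\sR(J)=\sum_{f:V(J)\to[n]}\ \prod_{\text{marks at }i}a_{f(i)}\prod_{\text{edges }ii'}A^\circ_{f(i)f(i')} .$$
The \emph{size} of a factor is $\|a\|_2$ for a mark and $\|A^\circ\|_2$ for an edge. Following Mingo and Speicher \cite{ms}, we bound such a sum by writing it as a product of operators. We need a version with Euclidean norms in place of powers of $n$, and one that accounts for the number of cycles.

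\begin{lemma}\label{lem:graph}
Suppose that $\|a\|_\infty,\|A^\circ\|\leq1$ and $\|a\|_2,\|A^\circ\|_2\leq\tau$. Let $J$ be connected and loopless, with $l$ factors and cycle rank $\beta$, and let every vertex meet at least two factors. Let $B\geq j\geq1$, and assume that $B^2\geq\tau$ or $l\leq5$. Then $J$ has two distinct factors such that the product $N$ of their sizes satisfies
$$j^{\beta}\,|\sR(J)|\leq j\,N\,B^{l-2}.$$
\end{lemma}
\begin{proof}
Put the factors in some order. Call a factor \emph{inner} if it shares a vertex with an earlier factor and also shares a vertex with a later one. Let $L_i$ be the set of vertices that meet both one of the first $i$ factors and one of the others. The $i$th factor defines an operator from $\ell^2([n]^{L_{i-1}})$ to $\ell^2([n]^{L_i})$: multiply by its value, and sum over the vertices at which it is the last factor. The product of these operators is $\sR(J)$.

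Each operator is block diagonal with respect to the coordinates in $L_{i-1}\cap L_i$. For an inner factor, a block is an entry of $a$ or of $A^\circ$, a row or a column of $A^\circ$, or the matrix $A^\circ$. Its norm is then at most $1$. For any other factor, a block is the whole of $a$ or of $A^\circ$, read as a single row or column. In every case the norm is at most the size of the factor. So we look for an order in which most factors are inner.

Suppose that $l\leq5$. The intersection graph of the factors is connected and has no induced claw. It has no induced net either, since the net (a triangle with a pendant edge at each corner) has six vertices. Every connected graph without these two induced subgraphs has a Hamiltonian path \cite{dgj}. In the order of this path, all factors but the first and the last are inner. Thus $|\sR(J)|\leq N$, and the claim follows from $\beta\leq l-1$.

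Suppose now that $B^2\geq\tau$. We build the order in steps, so that after each step every visited vertex meets at least two listed factors. If $J$ has a cycle, we start by listing its edges consecutively. Otherwise $J$ is a tree with at least two marks, and we list one mark, the path to another mark, and that mark. The first and the last factor of this list define $N$, and the others are inner. The cycle rank so far is at most $1$, which accounts for the factor $j$ on the right-hand side. Inserting factors never makes an inner factor cease to be inner. We charge each later step $j$ if it raises the cycle rank, and $\tau$ for a new factor that may fail to be inner. It suffices to show that a step adding $p$ factors is charged at most $B^p$.

If some factor is unlisted, there is an unlisted factor $f_1$ at a visited vertex $i$. Start a walk from $i$ with $f_1$. Whenever the walk reaches a vertex for the first time, continue it with another factor at that vertex. The walk $f_1,\ldots,f_p$ ends with a mark, or with an edge leading to a vertex seen before. There are two cases.
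\begin{itemize}
\item[--] The walk is a single mark, or it ends at a vertex $i'$ visited in an earlier step (possibly $i'=i$). Insert $f_1$ between two listed factors at $i$. If $p>1$, insert $f_p$ between two listed factors at $i'$, and insert $f_2,\ldots,f_{p-1}$ monotonically between $f_1$ and $f_p$. All the new factors are inner, and the charge is at most $j\leq B$.
\item[--] In the remaining case, insert $f_1,\ldots,f_p$ consecutively between two listed factors at $i$. Only $f_p$ can fail to be inner. If $f_p$ is a mark, then $p\geq2$ and the charge is $\tau\leq B^2$. Otherwise the walk has returned to one of its own new vertices. Then $p\geq3$ and the charge is $j\tau\leq B^3$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:spec}
Let $k\leq n$ and $\lambda>0$. Then \eqref{eq:hyp} holds with an absolute constant $K$ and $B=k\lambda+\sqrt{\lambda\tau}$. If $k\leq5$, it holds with $B=k\lambda$.
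\end{lemma}
\begin{proof}
If $u=0$, replace $a$ by $0$, and if $W^\circ=0$, replace $A^\circ$ by $0$. Divide $X$ by $\lambda$, and move scalars between $a$ and $u$ and between $A^\circ$ and $W^\circ$. We may then assume that
$$\lambda=1,\qquad\|u\|_\infty,\ \|W^\circ\|_\infty,\ \|a\|_\infty,\ \|A^\circ\|\leq1,\qquad\|a\|_2,\ \|A^\circ\|_2\leq\tau\leq\sqrt n .$$
In particular $U\leq n\leq nB^2$.

Fix $j\leq k$, and write the coefficient of $t^j$ in \eqref{eq:P} as a sum over sequences of $j$ factors. The \emph{type} of a sequence records which factors are edges; let there be $j_2$ of them. Give each mark one \emph{end} and each edge two ordered ends, so that there are $h=j+j_2$ ends. Let $\xi$ be the partition of the ends according to their cells. The blocks of $\xi$ must receive distinct rows and distinct columns. Removing both restrictions by M\"obius inversion, we find that the coefficient is
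\begin{equation}\label{eq:diagram}
\frac1{j!}\sum_{\text{types}}2^{-j_2}\sum_{\xi}\ \sum_{\rho\geq\xi}\ \sum_{\chi\geq\xi}\Big(\frac yn\Big)^{|\xi|}\mu(\xi,\rho)\,\mu(\xi,\chi)\,\sR(J_\rho)\,\sC(J_\chi).
\end{equation}
Here $\rho$ and $\chi$ are coarsenings of $\xi$, $|\xi|$ is the number of blocks, and $\mu$ is the M\"obius function of the partition lattice. The multigraph $J_\rho$ is obtained by identifying the ends in each block of $\rho$. The sum $\sC$ is defined like $\sR$, with $u$ and $W^\circ$ in place of $a$ and $A^\circ$.

Call two factors adjacent if they have ends in a common block of $\rho$ or of $\chi$. The summand of \eqref{eq:diagram} is multiplicative over the resulting components. By the exponential formula, $g_j(y)$ is the sum \eqref{eq:diagram} restricted to connected terms.

Consider a nonzero connected term. Since $A^\circ$ has zero diagonal, $J_\rho$ has no loops. Since $a$ and the rows of $A^\circ$ add up to zero, every vertex of $J_\rho$ meets at least two factors. Let $J_\rho$ have $r$ vertices and $p$ components, so that its cycle rank is $\beta=j_2-r+p$. Put $\zeta=|\xi|-|\chi|$. The partition $\chi$ arises from $\xi$ by $\zeta$ mergers of two blocks, and these mergers must connect the $p$ components. Hence $\zeta\geq p-1$.

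Apply Lemma \ref{lem:graph} to each component of $J_\rho$. The number $n^{-|\chi|}\sC(J_\chi)$ is the average of a product of entries of $u$ and $W^\circ$, each of modulus at most $1$. Keep only the two factors selected in the first component. By the Cauchy--Schwarz inequality, the average has modulus at most the product of their root mean squares. These are $\|u\|_2/\sqrt n$ for a mark and at most $\|W^\circ\|_2/n$ for an edge. So the first component satisfies $N\,n^{-|\chi|}|\sC(J_\chi)|\leq U$. For each of the other components, $jN\leq jn\leq nB^2$. Using $j\leq n$ and $\zeta\geq p-1$, we obtain
\begin{equation}\label{eq:one}
n^{-|\xi|}\,|\sR(J_\rho)\sC(J_\chi)|\leq n^{p-1-\zeta}\,j^{1-\beta}\,UB^{j-2}\leq j^{\,r-j_2-\zeta}\,UB^{j-2}.
\end{equation}

It remains to count the terms. Consider the partitions of an $i$-set into $i-d$ blocks. The sum of their absolute M\"obius values is the $d$th elementary symmetric function of $1,\ldots,i-1$, which is at most $2^ii^d$. This also bounds the number of such partitions. Hence, for a fixed type and fixed values of $|\xi|$, $r$ and $\zeta$,
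$$\sum_{\xi,\rho,\chi}|\mu(\xi,\rho)\mu(\xi,\chi)|\leq8^h\,h^{(h-|\xi|)+(|\xi|-r)+\zeta}\leq32^h\,j^{\,h-r+\zeta},$$
where we used $h\leq2j$. Multiplying by \eqref{eq:one} leaves $32^hj^jUB^{j-2}$. There are $2^j$ types and at most $(2j)^3$ triples $(|\xi|,r,\zeta)$. Moreover $|y|^{|\xi|}\leq100^{2j}$ and $j^j/j!\leq e^j$. This proves \eqref{eq:hyp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $\sigma>0$, so that all four scales are positive. Recall that $U\leq2\sigma^2$ and $k\geq3$. By Lemma \ref{lem:transfer}, it suffices to prove \eqref{eq:hyp}, with an absolute $K$, for an absolute multiple of each scale.

Put $\eta=\Delta\omega/n$, and note that $\eta\leq\min\{\Delta,\omega\}$. By \eqref{eq:close}, the entries of $A^\circ$ and $W^\circ$ have modulus at most $8$, and their absolute row sums are at most $8\Delta$ and $8\omega$, respectively. Also $\|a\|_\infty\leq\Delta$ and $\|u\|_\infty\leq4\omega/n$. The three quantities in \eqref{eq:local} are therefore at most $4\eta$, $64\eta$ and $\min\{64\Delta,128k\}$. So Lemma \ref{lem:abs} applies with $B=128\min\{\Delta,k+\eta\}$. Replacing $\pi$ by $\pi^{-1}$ exchanges rows and columns, and the same lemma then applies with $B=64\omega$.

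For $k\leq n$, the last scale is given by Lemma \ref{lem:spec}. For $k>n$, observe that the absolute row sums of $A^\circ$ are at most $\sqrt n\,\|A^\circ\|$. Hence Lemma \ref{lem:abs} applies with $B=\sqrt n\,\lambda\leq k\lambda$.
\end{proof}

\begin{remark}
The lemmas use only that $A$ and $W$ are real symmetric matrices with zero diagonal. The bound \eqref{eq:main} therefore holds for weighted networks and arbitrary similarities between colors, with the variance of the score in place of $w'\Sigma w$. The scale is then $k\lambda+\sqrt{\lambda\tau}$, or any $B$ satisfying \eqref{eq:local}.
\end{remark}

\section{Measuring homophily: the significance of a score}\label{sec:measuring}
Assume from now on that $\sigma>0$. The significance of an observed $z$-score $z\geq0$ is
$$\alpha(z)=\pra{\Theta\geq\E\Theta+z\sigma}.$$
Anti-homophily is covered by replacing $w$ with $-w$. The first result needs only finitely many cumulants. It rests on a variant of a lemma of Rudzkis, Saulis and Statulevi\v{c}ius (see \cite{ss,djs}), which we prove by the usual truncation and tilting.

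\begin{lemma}\label{lem:normal}
There is an absolute $\varepsilon>0$ with the following property. Let $D>0$, and let $Z$ be a bounded random variable with mean $0$, variance $1$ and $|\kappa_j(Z)|\leq j!\,D^{-j}$ for $3\leq j\leq D^2$. Then
$$\pra{Z\geq z}=\tail(z)\Big(1+O\Big(\frac{1+z}{D}\Big)\Big)\qquad(0\leq z\leq\varepsilon D).$$
\end{lemma}
\begin{proof}
The claim is trivial for bounded $D$, so let $D$ be large. Let $h$ be the largest even integer not exceeding $D^2/4$. Put $R=\sqrt h$ and $F(t)=\exp\sum_{j\leq h}\kappa_j(Z)t^j/j!$. On $|t|\leq R$ the exponent differs from $t^2/2$ by at most $1/4$. The coefficient of $t^j$ in $F$ therefore has modulus at most $2e^{h/2}R^{-j}$. For $j\leq h$ it equals $\E Z^j/j!$, and in particular $\E Z^h\leq R^h$. So the event $\mathcal E=\{|Z|\leq3R\}$ fails with probability at most $3^{-h}$.

Let $|t|\leq R/100$ and $T(x)=\sum_{j<h}x^j/j!$. On $\mathcal E$ we have $|e^{tZ}-T(tZ)|\leq2(0.03e)^h$. Off $\mathcal E$ we have $|T(tZ)|\leq e^{0.03h}(Z/3R)^h$. Finally, $|F(t)-\E T(tZ)|\leq4e^{h/2}100^{-h}$. Together these give $\E(e^{tZ}1_{\mathcal E})=F(t)+O(e^{-h})$, while $|F(t)|\geq e^{-h/2}$. Hence
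$$\E(e^{tZ}\mid\mathcal E)=e^{t^2/2+\psi(t)}\qquad(|t|\leq R/100),$$
where $\psi$ is analytic, $\psi(0)=0$ and $|\psi|\leq1$. By Cauchy's estimate, the derivative of $\psi$ is $O(1/R)$ on $|t|\leq R/200$.

Let $0\leq z\leq R/400$, and tilt the conditional law of $Z$ by $e^{zZ}$. Under the tilted law, $Z-z$ has characteristic function
$$e^{-\theta^2/2+\psi(z+{\rm i}\theta)-\psi(z)}=e^{-\theta^2/2}\big(1+O(|\theta|/R)\big)\qquad(|\theta|\leq R/400).$$
By Esseen's smoothing inequality, its distribution function is within $O(1/R)$ of the normal one. The function $e^{-zx}1_{x\geq0}$ has total variation at most $2$, so undoing the tilt gives
$$\pra{Z\geq z\mid\mathcal E}=e^{\psi(z)}\big(\tail(z)+O(e^{-z^2/2}/R)\big).$$
The claim follows from $\psi(z)=O(z/R)$, $e^{-z^2/2}=O((1+z)\tail(z))$ and $3^{-h}=O(\tail(z)/R)$.
\end{proof}

\begin{theorem}\label{thm:normal}
There is an absolute $\varepsilon>0$ such that, for every graph, profile and score as in Theorem \ref{thm:main} with $\sigma>0$,
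$$\alpha(z)=\tail(z)\Big(1+O\Big(\frac{1+z}{\Lambda^{1/3}}\Big)\Big)\quad\text{for }0\leq z\leq\varepsilon\Lambda^{1/3},\qquad
\text{where }\Lambda=\max\Big\{\frac{\sigma}{1+\Delta\omega/n},\ \frac{\sigma^2}{\lambda\tau}\Big\}.$$
\end{theorem}
\begin{proof}
Put $D=\Lambda^{1/3}$, and let $3\leq j\leq D^2$. If $\Lambda$ is the first of the two quantities, then $B_j/\sigma\leq j/D^3$. If it is the second, then $\sigma\leq2\tau$ gives $B_j/\sigma\leq2j/D^3+D^{-3/2}$, and the last summand is needed only for $j\geq6$. Now
$$\Big(\frac{j}{D^3}\Big)^{j-2}\leq j\,D^{2(j-3)-3(j-2)}=jD^{-j},\qquad\text{and}\qquad D^{-3(j-2)/2}\leq D^{-j}\quad\text{for }j\geq6 .$$
By Theorem \ref{thm:main}, $|\kappa_j(X/\sigma)|\leq j!\,(C_1/D)^j$ for an absolute $C_1\geq1$. Apply Lemma \ref{lem:normal} with $D/C_1$ in place of $D$.
\end{proof}

In this range, the covariance matrix of \cite{afs} determines the significance asymptotically. Both $z$ and the first expression in $\Lambda$ need only the observed counts, the weights, the degrees and the profile. The estimate thus costs no more than Cantelli's bound.

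For larger $z$ the higher cumulants contribute. We use the following classical theorem of Statulevi\v{c}ius (\cite[Lemma 2.3]{ss}; see also \cite{djs}). Let $Z$ have mean $0$, variance $1$ and $|\kappa_j(Z)|\leq j!/D^{j-2}$ for all $j\geq3$. Then, with absolute constants $\varepsilon,C_2>0$,
$$\pra{Z\geq z}=\tail(z)\,e^{L(z)}\Big(1+O\Big(\frac{1+z}D\Big)\Big)\qquad(0\leq z\leq\varepsilon D).$$
Here $L(z)=\sum_{j\geq3}l_jz^j$ is the \emph{Cram\'er series} of $Z$. Each $l_j$ is a universal polynomial in $\kappa_3(Z),\ldots,\kappa_j(Z)$, with $l_3=\kappa_3(Z)/6$ and $|l_j|\leq(C_2/D)^{j-2}$.

\begin{theorem}\label{thm:cramer}
In the setting of Theorem \ref{thm:normal}, let $\Lambda_0=\sigma/\min\{\Delta,\omega\}$, and let $L$ be the Cram\'er series of $X/\sigma$.
\begin{enumerate}
\item[{\rm(i)}] For an absolute $\varepsilon>0$ and all $0\leq z\leq\varepsilon\Lambda_0$,
$$\alpha(z)=\tail(z)\,e^{L(z)}\Big(1+O\Big(\frac{1+z}{\Lambda_0}\Big)\Big).$$
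\item[{\rm(ii)}] Fix $0<\delta<1$ and put $r=\lceil2/\delta\rceil$. If $\Lambda_0$ is large enough in terms of $\delta$, and $0\leq z\leq\Lambda_0^{1-\delta}$, then
$$\alpha(z)=\tail(z)\exp\Big(\sum_{j=3}^rl_jz^j\Big)\big(1+O_\delta(\Lambda_0^{-\delta})\big).$$
The coefficients $l_3,\ldots,l_r$ can be computed deterministically with $n^{O(r)}$ arithmetic operations and one square root.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem \ref{thm:main}, the quoted theorem applies with $D=\Lambda_0/C$. This gives (i). In (ii), the omitted terms of $L(z)$ add up to $O_\delta(z^2(z/\Lambda_0)^{r-1})=O_\delta(\Lambda_0^{2-\delta r-\delta})=O_\delta(\Lambda_0^{-\delta})$. For $j\leq r$, the power $X^j$ expands into $n^{O(r)}$ monomials in the $Y_x$, and the expectation of each monomial is known. This gives the moments, and hence the cumulants, up to order $r$.
\end{proof}

\begin{remark}
This does not conflict with the hardness result of \cite{afs}. The reduction given there asks whether a whole class can induce a clique, which is a question about the extreme end of the support. Theorem \ref{thm:cramer} gives an explicit range of $z$ in which approximation with small relative error is possible.
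\end{remark}

\section{Discussion and examples}\label{sec:examples}
The examples below show that the exponent in Theorem \ref{thm:normal} is sharp, and what the different scales in \eqref{eq:main} are for.

\subsection{The matching example}
As in the toy example of \cite{afs}, let $G$ consist of $m$ disjoint edges, with $m$ even. Take the unbalanced profile $(m/2,3m/2)$ and $\Theta=M_1$. The factorial moments are
$$\E\,\kn{M_1}{j}=\kn{m}{j}\,\frac{\kn{c_1}{2j}}{\kn{n}{2j}}=\frac{\kn{x_1}{j}\,\kn{x_2}{j}}{\kn{N}{j}},\qquad x_1=\frac{c_1}2,\quad x_2=\frac{c_1-1}2,\quad N=m-\frac12 .$$
They have the same form as those of a hypergeometric law. The usual formulas, being rational identities, give
$$\sigma^2=\frac{x_1x_2(N-x_1)(N-x_2)}{N^2(N-1)}\sim\frac{9m}{256},\qquad
\frac{\kappa_3(M_1)}{\sigma^2}=\frac{(N-2x_1)(N-2x_2)}{N(N-2)}\to\frac14 .$$
Here $\lambda\asymp1$, $\tau\asymp\sqrt m$ and $\Lambda\asymp\Lambda_0=\sigma$. For fixed $x>0$ and $z=x\sigma^{1/3}$, Theorem \ref{thm:cramer} gives $\alpha(z)/\tail(z)\to e^{x^3/24}\neq1$. So the range $z=o(\Lambda^{1/3})$ of the normal approximation cannot be enlarged in general.

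\subsection{The role of the scales}\label{subs:scales}
Let $G$ be $d$-regular, let all classes have size $c$, and let all weights be $1$, so that $\Theta/m$ is the homophily ratio. Assume $1\leq d\leq n/2$ and $2\leq c\leq n/2$. By \eqref{eq:var},
$$\sigma^2=\frac{n\,d(n-1-d)(c-1)(n-c)}{2(n-3)(n-1)^2}\asymp dc .$$
Hence $\Lambda_0\asymp\sqrt{\max\{c/d,\,d/c\}}$. This has order $\sqrt n$ for bounded degree and a bounded number of classes, through the scale $\Delta$. It also has order $\sqrt n$ for dense graphs and classes of bounded size, through the scale $\omega$. In both cases Theorem \ref{thm:cramer} gives $\alpha(z)$ up to a factor $1+o(1)$ for all $z=o(\sqrt n)$.

When $d\asymp c$, these two scales give nothing, and the third takes over. It shows that $\Lambda$ is at least of order $\min\{\sqrt{dc},\,n/\sqrt{dc}\}$. So $\Lambda\to\infty$, for all regular graphs, as soon as $dc\to\infty$ and $dc=o(n^2)$. Neither condition can be dropped. If $dc$ is bounded, then $\Theta$ is integer-valued with bounded variance, and so is not asymptotically normal. If $G=K_{n/2,n/2}$ and $c=n/2$, then $\Theta=n^2/8-2T^2$ for a centered hypergeometric variable $T$, and again the limit is not normal.

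When $d$ and $c$ both have order $n$, the spectrum matters. Take the Paley graph of order $n$, two classes of sizes $(n\pm1)/2$, and unit weights. Then $a=0$, $\|A^\circ\|=\sqrt n/2$ and $\sigma\asymp\tau\asymp n$. The fourth scale gives $\Lambda\asymp\sqrt n$, and so $\alpha(z)\sim\tail(z)$ for $z=o(n^{1/6})$.

Both summands of the third scale are needed. For the star on $n$ vertices and $\Theta=M_1$, the score is $c_1-1$ times a Bernoulli variable. Thus $\kappa_3/\sigma^2=(c_1-1)(1-2c_1/n)$, which has order $\Delta\omega/n$ for $2\leq c_1\leq n/4$.

For the other summand, let $G$ consist of $h$ disjoint copies of $K_h$, with $h$ classes of size $h$ and unit weights. Then $\Delta\omega/n<1$ and $\sigma^2\asymp h^2$. Suppose that $|\kappa_k(X)|\leq k!\,B^{k-2}\sigma^2$ for all $k\geq3$, with a single $B\geq1$. Summing the cumulant series gives $\log\E e^{X/(2B)}\leq\sigma^2$. On the other hand, with probability at least $1/n!$ every clique is a class, and then $X\asymp h^3$. Hence $h^3/B=O(h^2\log h)$, so that $B$ has order at least $h/\log h$. The dependence of the third scale on $k$ therefore cannot be removed. Even so, Theorem \ref{thm:normal} applies to this example with $\Lambda$ of order at least $h$.

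\section{Conclusion}\label{sec:concl}
The covariance matrix of the random coloring model controls the cumulants of all orders of every linear homophily score, uniformly in the graph and in the profile. When the standard deviation is large compared with the scales in \eqref{eq:main}, Cantelli's upper bound can be replaced by an asymptotic equality in the ranges of Theorems \ref{thm:normal} and \ref{thm:cramer}.

The results have three limits. They concern linear scores, and so they do not cover the Mahalanobis index of \cite{afs}. They give no useful estimate of the significance when $\Lambda$ and $\Lambda_0$ are bounded, as may happen when a few hubs carry most of the variance. Finally, the absolute constants produced by the proofs are very large, and they would have to be reduced before the error terms could serve as numerical guarantees for a given network.

\end{document}
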